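\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{cite}

\newcommand{\mc}{\mathcal}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Sharp Bias Rates in Nearest Neighbor Entropy Estimation for Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kozachenko-Leonenko entropy estimator is routinely applied to time series. Young and Dunson bounded its bias under a $\psi$-type mixing condition, at a rate well below those known for independent data. We determine the exact worst-case exponent, both under their mixing condition and under a much weaker one which admits $\beta$-mixing processes with any polynomial rate. The exponent is an explicit function of the dimension, the smoothness, the number of moments, the mixing rate, and an index of short-range clustering. The main step is a sharp bound, requiring no smoothness, on the difference between the mean of the estimator for a time series and for an independent sample. For Gaussian autoregressions, which violate the $\psi$-type condition, we obtain the leading term of the bias in every dimension $d\ge3$.
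\end{abstract}

\begin{IEEEkeywords}
Bias, entropy estimation, mixing, nearest neighbors, Poisson approximation, stationary processes
\end{IEEEkeywords}

\section{Introduction}
The differential entropy of a density $f$ on $\mathbb R^d$ is
\[
H(f)=-\int f(x)\log f(x)\,dx .
\]
Mutual information and other measures of information flow are linear combinations of entropies, and in practice they must often be estimated from one trajectory $X_0,\dots,X_N$ of a stationary process. Fix a norm $\|\cdot\|$ whose unit ball has volume $\nu_d$, and fix an integer $k\ge1$. Let $\rho_i$ be the distance from $X_i$ to its $k$th nearest neighbor among the other $N$ observations. With $\Psi$ the digamma function, the Kozachenko-Leonenko estimator \cite{KL} is
\begin{equation}\label{EQ:Est}
\hat H_{N+1}=\frac1{N+1}\sum_{i=0}^N\log\big(N\nu_d\rho_i^d\big)-\Psi(k).
\end{equation}

Much is known about \eqref{EQ:Est} for independent, identically distributed (\emph{iid}) data. Expansions of the bias in powers of $N^{-2/d}$ are given in \cite{DF,BSY} for densities whose derivatives are controlled relative to $f$. For H\"older densities of order $s\le2$ on the torus, the bias is $O(N^{-s/(s+d)})$ up to a logarithm \cite{JGH}. A truncated estimator is analyzed in \cite{ZL} for $s=2$ and unbounded support, including heavy tails.

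For dependent data, the closest work is that of Young and Dunson \cite{YD}. They assume smoothness of order $s\in(2,3]$, a moment of order $p>d$, and a $\psi$-type mixing condition with a sufficiently fast polynomial rate. They bound the bias by $CN^{-\theta}\log N$ with
\begin{equation}\label{EQ:YD}
\theta<\frac{p}{p+d}\cdot\frac1{2(d+1)} .
\end{equation}
We know of no later improvement of this rate. Gao, Hou and Lin \cite{GHL} study nearest neighbor distances from a fixed point under strong mixing, and note that their results do not yield consistency of \eqref{EQ:Est}.

In this article we show that the correct exponent in the setting of \cite{YD} is
\begin{equation}\label{EQ:New}
\theta=\min\Big\{\frac{p}{p+d}\cdot\frac{s}{s+d},\ \frac2d\Big\}.
\end{equation}
We also find the correct exponent for a far larger class of processes, in which dependence can be the dominant source of bias. Like \cite{YD}, we use the integral formula of \cite{DF} and the Stein-Chen method \cite{Chen,AGG,BHJ}; see \cite{CC} for Poisson approximation of visits to balls in dynamical systems. The gain has three sources. The Stein equation is averaged over the center of the ball before mixing is used. Each center is examined at a radius adapted to the mass around it. Large distances are controlled by a packing argument which needs no mixing.

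Section \ref{SEC:Theory} gives the notation and assumptions. Section \ref{SEC:Results} states the theorems and derives them from a series of lemmas. Section \ref{SEC:Example} treats Gaussian autoregressions. The lemmas are proved in the Appendix.

\section{Theory}\label{SEC:Theory}
\subsection{Setting and Notation}
Let $\{X_i;\,i\in\mathbb Z\}$ be a stationary process in $\mathbb R^d$ whose marginal law $\mu$ has density $f$. Let $X'\sim\mu$ be independent of the process. We assume $N\ge2k$ and set $\mc N_i=\{0,\dots,N\}\setminus\{i\}$. We write $\hat H^{\rm iid}_{N+1}$ for \eqref{EQ:Est} computed from $N+1$ independent draws from $\mu$.

Balls $B(x,r)$ are closed, and
\[
\mu_r(x)=\mu(B(x,r)),\qquad f_r(x)=\frac{\mu_r(x)}{\nu_dr^d},\qquad Q(\lambda)=\sum_{j=0}^{k-1}e^{-\lambda}\frac{\lambda^j}{j!}.
\]
The variables $u$ and $r$ are always linked by
\begin{equation}\label{EQ:ur}
u=N\nu_dr^d,\qquad\text{so that}\qquad N\mu_r=uf_r .
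\end{equation}
Positive constants $C$ and $c$ may change from line to line. They depend only on $d$, $k$, the norm, and the parameters in the assumptions being used. Note that $Q(\lambda)+|Q'(\lambda)|\le Ce^{-\lambda/2}$.

For random elements $Y$ and $Z$, let $\beta(Y,Z)$ be the total variation distance (the supremum over events) between their joint law and the product of their marginals. Define
\[
\beta(m)=\beta\big((X_j)_{j\le0},(X_j)_{j\ge m}\big),\qquad b(m)=\beta\big(X_0,(X_j)_{|j|\ge m}\big).
\]
The first is the usual $\beta$-mixing coefficient \cite{Bradley}. The joint law of $(X_j)_{j\le-m}$, $X_0$ and $(X_j)_{j\ge m}$ is within $2\beta(m)$ of the product of its three marginals. Restoring the dependence between the outer two costs at most $\beta(2m)$. Hence
\begin{equation}\label{EQ:bbeta}
b(m)\le3\beta(m).
\end{equation}

\subsection{Assumptions}
Fix a constant $L\ge1$.
\begin{itemize}
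\item[B1] (Regularity) For some $s=\ell+\alpha$ with $\ell\in\{0,1,2\}$ and $\alpha\in(0,1]$, the density $f$ and its partial derivatives up to order $\ell$ are bounded by $L$ on $\mathbb R^d$, and those of order $\ell$ are $\alpha$-H\"older with constant $L$.
\item[B2] (Moments) For some $p>0$, $E\|X_0\|^p\le L$. We set $\tau=p/(p+d)$.
\item[B3] (Mixing) One of the following holds.
\begin{itemize}
\item[(a)] For some $a\in(0,\infty)$ and $q\in[1,\infty]$, we have $b(m)\le Lm^{-a}$ for all $m\ge1$, and
\begin{equation}\label{EQ:Pair}
\big\|P(\|X_j-X_0\|\le r\mid X_0)\big\|_{L^q}\le Lr^d\qquad\text{for all } j\ne0,\ r>0.
\end{equation}
\item[(b)] There are numbers $\psi(m)\ge0$ with $\sum_{m\ge1}\psi(m)\le L$ such that
\[
|P(\{X_0\in A\}\cap B)-\mu(A)P(B)|\le\psi(m)\mu(A)P(B)
\]
for all Borel sets $A$ and all $B\in\sigma(X_j;\,|j|\ge m)$. In this case we set $a=q=\infty$.
\end{itemize}
\end{itemize}

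The mixing assumption of \cite{YD} implies (B3b), for every value of their parameter $\epsilon>0$. Their regularity assumption is stated on the closed support of $f$, but it is applied through Taylor expansions on whole balls, that is, in the form (B1).

When $f$ is bounded, (B3b) implies (B3a) with $a=1$, $q=\infty$ and a larger $L$, because $b(m)\le\psi(m)$ and $b$ is nonincreasing. Condition \eqref{EQ:Pair} limits near repetitions of an observation. Some such limit is needed, since repetitions can make \eqref{EQ:Est} equal to $-\infty$. The condition holds with $q=\infty$ if the conditional densities of $X_j$ given $X_0$ are uniformly bounded. It holds with $q=1$ if the differences $X_j-X_0$ have uniformly bounded densities. The latter allows overlapping delay vectors, for which $(X_0,X_1)$ has no joint density.

We record two consequences of a standard covering argument (see, e.g., \cite{GKKW}). By choosing a maximal $r/2$-separated set, one can partition a ball of radius $R\ge r/2$ into at most $(6R/r)^d$ Borel \emph{cells} of diameter at most $r$. If $x$ lies in a cell, then $\mu_r(x)$ is at least the mass of that cell. Taking $R=r$ gives
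\begin{equation}\label{EQ:Cover}
\int_{B(y,r)}\frac{\mu(dx)}{\mu_r(x)}\le6^d\qquad\text{for all } y,\ r .
\end{equation}
Next, under (B2),
\begin{equation}\label{EQ:Low}
\mu(f\le t)+\mu(f_r\le t)\le Ct^\tau\qquad\text{for } t>0,\ \nu_dr^d\le1 .
\end{equation}
Indeed, we may assume $t\le1$ and take $R=\nu_d^{-1/d}t^{-1/(p+d)}\ge r$. The mass outside $B(0,R)$ is at most $LR^{-p}\le Ct^\tau$. Inside this ball, the first set has mass at most $t\nu_dR^d=t^\tau$. Each cell meeting the second set has mass at most $t\nu_dr^d$, for a total of at most $6^dt^\tau$.

\section{Main results: the order of the bias of \eqref{EQ:Est}}\label{SEC:Results}
Define
\begin{equation}\label{EQ:Theta}
\theta_0=\frac{\tau s}{s+d},\qquad \theta_*=\Big(1+\frac dp+\frac1a+\frac1q\Big)^{-1},\qquad \theta=\min\Big\{\theta_0,\frac2d,\theta_*\Big\}.
\end{equation}

\begin{theorem}\label{THM:Upper}
Under (B1), (B2) and (B3),
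\[
\big|E[\hat H_{N+1}]-H(f)\big|\le CN^{-\theta},
\]
except that the right side is multiplied by $\log N$ when $\theta=\theta_0=2/d$.
\end{theorem}

\begin{theorem}\label{THM:Compare}
If $f\le L$ and (B2) and (B3) hold, then
\[
\big|E[\hat H_{N+1}]-E[\hat H^{\rm iid}_{N+1}]\big|\le CN^{-\theta_*}.
\]
\end{theorem}

\begin{theorem}\label{THM:Lower}
Fix $d$, $k$, the norm, $s$, $p$, and either alternative in (B3) together with its exponents. Let $\mc P$ be the class of processes satisfying (B1)--(B3) with a sufficiently large constant $L$. Then, for all large $N$,
\[
\sup_{\mc P}\big|E[\hat H_{N+1}]-H(f)\big|\ge cN^{-\theta}.
\]
In case (a) we also have $\sup_{\mc P}|E[\hat H_{N+1}]-E[\hat H^{\rm iid}_{N+1}]|\ge cN^{-\theta_*}$, and both lower bounds persist if $\mc P$ is restricted to processes with $\beta(m)\le Lm^{-a}$.
\end{theorem}

Under (B3b) we have $\theta_*=\tau>\theta_0$, so $\theta$ reduces to \eqref{EQ:New}. For $s>2$ this is more than $8/3$ times the bound in \eqref{EQ:YD}. For example, with $d=1$, $s=3$ and $p\to\infty$, the exponent rises from $1/4$ to $3/4$.

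Under (B3a) the theorems locate the point at which dependence begins to matter. For $s\le2$, the worst-case bias has the same order as for \emph{iid} data if and only if
\[
\frac1a+\frac1q\le\frac ds\Big(1+\frac dp\Big).
\]
Thus the mixing requirement becomes weaker as the dimension grows. Theorem \ref{THM:Compare} allows discontinuous densities, and it carries any \emph{iid} bias expansion with fixed $k$ over to time series, up to an error $O(N^{-\theta_*})$.

The lower bounds concern the worst case over $\mc P$, and the extremal process may depend on $N$. The upper and lower bounds agree up to constants unless $\theta=\theta_0=2/d$. In that case, which requires $s>2$ and $d\ge7$, we leave a gap of $\log N$.

\subsection{The bias as an integral}
With the convention \eqref{EQ:ur}, let
\[
F(u)=\frac1{N+1}\sum_{i=0}^NP(\rho_i>r),\qquad G(u)=\int Q(uf_r)\,d\mu,\qquad G_0(u)=\int Q(uf)\,d\mu .
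\]
Then $F$ is the survival function of $N\nu_d\rho_i^d$ for a uniformly chosen index $i$. Likewise $G_0$ is the survival function of $T/f(X')$, where $T$ is an independent Gamma variable with shape $k$ and rate one, for which $E\log T=\Psi(k)$. As in \cite[Lemma 23]{DF}, the identity $\log y=\int_0^\infty(\ind_{y>u}-\ind_{u<1})\,du/u$ gives
\begin{equation}\label{EQ:Int}
E[\hat H_{N+1}]-H(f)=\int_0^\infty(F-G_0)\frac{du}u .
\end{equation}
The logarithms involved are integrable. For small $u$, a union bound with (B3) and $f\le L$ gives $1-F(u)\le Cu$, and also $1-G_0(u)\le Lu$. Large $u$ is covered by Lemma \ref{LEM:Tail} below. For a cutoff $U>0$, we split \eqref{EQ:Int} as
\begin{equation}\label{EQ:Split}
\int_0^U(F-G)\frac{du}u+\int_0^U(G-G_0)\frac{du}u+\int_U^\infty(F-G_0)\frac{du}u .
\end{equation}

\subsection{Bounds on the interior terms}\label{SEC:Interior}
The first term of \eqref{EQ:Split} is the error of the Poisson approximation. We start with a version restricted to an arbitrary set of centers.

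\begin{lemma}\label{LEM:Poisson}
Suppose $f\le L$ and (B3) holds. For every $i$, every $r>0$ and every Borel set $A$,
\[
\Big|P(X_i\in A,\ \rho_i>r)-\int_AQ(N\mu_r)\,d\mu\Big|\le C\big(r^d\mu(A)^{1-1/q}\big)^{1/(1+1/a)} .
\]
\end{lemma}

The choice $A=\mathbb R^d$ is wasteful when $q>1$. If $N\mu_r(x)$ is large, a much smaller ball around $x$ is already likely to contain $k$ observations, and the lemma is more accurate at that smaller radius. This idea leads to the next bound.

\begin{lemma}\label{LEM:Dep}
Suppose $f\le L$ and (B2) and (B3) hold. Let $u_*=N^{\theta_*/\tau}$. Then
\[
\int_0^{u_*}|F-G|\frac{du}u\le CN^{-\theta_*}.
\]
\end{lemma}

The second term of \eqref{EQ:Split} involves only the marginal law. To benefit from smoothness beyond order two, we show that the curvature of $f$ is small on average where $f$ is small.

\begin{lemma}\label{LEM:Curv}
Assume (B1) with $s>2$, and (B2). For every Euclidean unit vector $e$ and every $t>0$,
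\[
\partial_e^2f\ge-Cf^{1-2/s}\qquad\text{and}\qquad\int_{\{f\le t\}}|\partial_e^2f|\,d\mu\le Ct^{\tau+1-2/s}.
\]
\end{lemma}

\begin{lemma}\label{LEM:Smooth}
Assume (B1) and (B2), and let $u_0=N^{s/(s+d)}$. Then
\[
\int_0^{u_0}|G-G_0|\frac{du}u\le CN^{-\min\{\theta_0,2/d\}},
\]
with an additional factor $\log N$ if $\theta_0=2/d$.
\end{lemma}

\subsection{Bounds on the tail term}\label{SEC:Tail}
A bounded region has room for only a limited number of isolated observations, whatever their joint law.

\begin{lemma}\label{LEM:Tail}
Under (B2) alone, $F(u)+G_0(u)\le Cu^{-\tau}$ for all $u>0$.
\end{lemma}

\subsection{Lower bounds}\label{SEC:Lower}
Both lower bounds compare a pair of processes, a device used in \cite{ZL} to give an example of inconsistency. In the first pair, the entropies differ by more than the estimator can detect. In the second, the entropies agree and the estimator responds to clustering. In both statements $L$ is a sufficiently large constant, independent of $N$.

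\begin{lemma}\label{LEM:Bumps}
For all large $N$ there is a density satisfying (B1) and (B2) for which $|E[\hat H^{\rm iid}_{N+1}]-H(f)|\ge cN^{-\theta_0}$.
\end{lemma}

\begin{lemma}\label{LEM:Clusters}
Let $a\in(0,\infty)$ and $q\in[1,\infty]$. For all large $N$ there are two stationary processes with the same marginal law, both satisfying (B1), (B2), (B3a) and $\beta(m)\le Lm^{-a}$, whose values of $E[\hat H_{N+1}]$ differ by at least $cN^{-\theta_*}$.
\end{lemma}

\subsection{Proofs of Theorems \ref{THM:Upper}--\ref{THM:Lower}}
\begin{proof}[Proof of Theorem \ref{THM:Upper}]
Take $U=\min\{u_0,u_*\}$ in \eqref{EQ:Split}. Lemmas \ref{LEM:Dep} and \ref{LEM:Smooth} bound the first two terms. By Lemma \ref{LEM:Tail}, the third is at most $CU^{-\tau}=CN^{-\min\{\theta_0,\theta_*\}}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Compare}]
An \emph{iid} sequence with law $\mu$ satisfies both alternatives in (B3), with constant $L\max\{1,\nu_d\}$, and it has the same $G$ and $G_0$. Let $F^{\rm iid}$ be its version of $F$. By \eqref{EQ:Int}, the difference of the means is at most
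\[
\int_0^{u_*}\big(|F-G|+|F^{\rm iid}-G|\big)\frac{du}u+\int_{u_*}^\infty\big(F+F^{\rm iid}\big)\frac{du}u .
\]
Now apply Lemmas \ref{LEM:Dep} and \ref{LEM:Tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Lower}]
If $\theta=\theta_0$, use Lemma \ref{LEM:Bumps}. If $\theta=2/d$, then $d\ge3$ because $\theta<1$, and Proposition \ref{PROP:Gauss} below applies to an \emph{iid} standard Gaussian sequence. This settles case (b). In case (a), take the two processes of Lemma \ref{LEM:Clusters}. They share the values of $H(f)$ and of $E[\hat H^{\rm iid}_{N+1}]$. Each of these two numbers is therefore at distance at least $cN^{-\theta_*}/2$ from $E[\hat H_{N+1}]$ for one of the processes.
\end{proof}

\section{Example: Gaussian Autoregressions}\label{SEC:Example}
Let $X_{i+1}=KX_i+\zeta_{i+1}$, where the matrix $K$ has spectral radius less than one and the $\zeta_i$ are \emph{iid}, centered, nondegenerate Gaussian vectors. Let $\Sigma$ be the stationary covariance. The chain simulated in \cite{YD} is of this form.

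If $K\ne0$, this process violates (B3b), and hence the mixing assumption of \cite{YD}. Indeed, $P(X_1\in B(Kx,1)\mid X_0\in B(x,1))$ is bounded below in $x$, whereas $\mu(B(Kx,1))\to0$ as $\|Kx\|\to\infty$.

On the other hand, (B3a) holds with $q=\infty$ and every $a$. By the Markov property and Pinsker's inequality,
\[
\beta(m)^2=\beta(X_0,X_m)^2\le-\tfrac14\log\det\big(I_d-\Sigma^{-1}K^m\Sigma(K^m)^\top\big),
\]
which decays geometrically. For $j\ge1$, the conditional covariances of $X_j$ and of $X_{-j}$ given $X_0$ have the same determinant, and the former dominates the covariance of $\zeta_0$. The conditional densities are thus uniformly bounded.

Let $V$ be the covariance matrix of the uniform law on $B(0,1)$. For the Euclidean norm, $V=I_d/(d+2)$. We write $\mc Df=\frac12\operatorname{tr}(V\nabla^2f)$.

\begin{proposition}\label{PROP:Gauss}
If $d\le2$, the bias is $O(N^{-1+\eta})$ for every $\eta>0$. If $d\ge3$, then
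\[
\lim_{N\to\infty}N^{2/d}\big(E[\hat H_{N+1}]-H(f)\big)
=-\frac{\Gamma(k+2/d)}{\Gamma(k)\,\nu_d^{2/d}}\,\frac{2\pi(\det\Sigma)^{1/d}}{d-2}\Big(\frac d{d-2}\Big)^{d/2}\operatorname{tr}(V\Sigma^{-1}).
\]
\end{proposition}

The limit is the one known for \emph{iid} data \cite{DF,BSY}. Given $\Sigma$, the leading term of the bias does not depend on the autocorrelation.

\begin{proof}
Fix $\eta\in(0,1/6)$ and choose $p$ and $a$ so large that $\theta_*\ge1-\eta$. Then $U=N^{1-\eta}\le u_*$. By \eqref{EQ:Split} and Lemmas \ref{LEM:Dep} and \ref{LEM:Tail}, the bias equals
\[
\int\!\!\int_0^U\big[Q(uf_r(x))-Q(uf(x))\big]\frac{du}u\,\mu(dx)+O(N^{-1+2\eta}).
\]
The bracket is bounded by $Cu$, so the region $\|x\|>\log N$ contributes $O(N^{-1})$. For $\|x\|\le\log N$, $u\le U$ and large $N$, we have $r\le CN^{-\eta/d}$, and hence $f(x)/2\le f\le2f(x)$ on $B(x,r)$. Taylor's formula then gives $|f_r(x)-f(x)|\le Cr^2(1+\|x\|^2)f(x)$. The bracket is therefore at most
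\[
C(u/N)^{\gamma}(1+\|x\|^2)\,uf(x)e^{-uf(x)/4},\qquad\gamma=\min\{2/d,\,1-\eta\},
\]
in absolute value. The integral of this bound against $\mu(dx)\,du/u$ is $CN^{-\gamma}\int(1+\|x\|^2)f^{1-\gamma}dx\le CN^{-\gamma}$. This proves the claim for $d\le2$.

For $d\ge3$ we have $\gamma=2/d<1-2\eta$. For fixed $x$ and $u$, the bracket multiplied by $N^{2/d}$ tends to $uQ'(uf)(u/\nu_d)^{2/d}\mc Df$. By dominated convergence, the limit in the proposition is
\[
-\frac{\Gamma(k+2/d)}{\Gamma(k)\,\nu_d^{2/d}}\int f^{-2/d}\,\mc Df\,dx .
\]
Here $\mc Df=\frac12f\,[x^\top\Sigma^{-1}V\Sigma^{-1}x-\operatorname{tr}(V\Sigma^{-1})]$. Moreover $f^{1-2/d}$ equals $2\pi(\det\Sigma)^{1/d}(d/(d-2))^{d/2}$ times the centered Gaussian density with covariance $d\Sigma/(d-2)$. The formula follows.
\end{proof}

\appendix[Proofs of Lemmas]
\subsection{Proofs for Section \ref{SEC:Interior}}

\begin{proof}[Proof of Lemma \ref{LEM:Poisson}]
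\emph{The Stein equation.} Let $Z$ be Poisson with mean $\lambda>0$. Put $g(0)=0$ and
\[
g(w+1)=\frac{P(Z\le\min\{w,k-1\})\,P(Z>\max\{w,k-1\})}{\lambda P(Z=w)},\qquad w\ge0 .
\]
The numerator equals $E[(\ind_{Z<k}-Q(\lambda))\ind_{Z\le w}]$. Taking differences in $w$ gives
\begin{equation}\label{EQ:Stein}
\lambda g(w+1)-wg(w)=\ind_{w<k}-Q(\lambda).
\end{equation}
We claim that $0\le g\le C/\lambda$. The ratio $P(Z>w)/P(Z=w)=\sum_{j\ge1}\lambda^jw!/(w+j)!$ decreases in $w$, so it suffices to consider $w\le k-1$. If $\lambda\le1$, this ratio is at most $e$. If $\lambda\ge1$, then $P(Z\le w)/P(Z=w)\le e\,w!$. In both cases $\lambda g(w+1)\le e(k-1)!$.

\emph{Decomposition.} We may assume that $\mu(A)>0$ and, after removing a null set, that $\mu_r>0$ on $A$. Write $g_x$ for the solution with $\lambda=N\mu_r(x)$, and put $z=r^d\mu(A)^{1-1/q}$. Since $f\le L$,
\begin{equation}\label{EQ:Mass}
\int_A\mu_r\,d\mu\le Cz .
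\end{equation}
For $m\ge1$ and $0\le j\le N$, let
\[
I_l(x)=\ind_{\|X_l-x\|\le r},\qquad W(x)=\sum_{l\in\mc N_i}I_l(x),\qquad W_{j,m}(x)=\sum_{l\in\mc N_i,\ |l-j|\ge m}I_l(x).
\]
The event $\rho_i>r$ is the event $W(X_i)<k$. By \eqref{EQ:Stein}, the difference to be bounded equals $D+\sum_{j\in\mc N_i}(T_{1j}+T_{2j}+T_{3j})$. Here, with the argument $x$ suppressed,
\begin{align*}
D&=P(X_i\in A,\ W(X_i)<k)-P(X'\in A,\ W(X')<k),\\
T_{1j}&=\int_A\mu_r\,E\big[g_x(W+1)-g_x(W_{j,m}+1)\big]\,d\mu,\\
T_{2j}&=\int_AE\big[I_j\big(g_x(W_{j,m}+1)-g_x(W)\big)\big]\,d\mu,\\
T_{3j}&=\int_AE\big[(\mu_r-I_j)\,g_x(W_{j,m}+1)\big]\,d\mu .
\end{align*}
We have $P(W(x)\ne W_{j,m}(x))\le2m\mu_r(x)$ and $g_x\le C/(N\mu_r(x))$. Hence \eqref{EQ:Mass} gives $|T_{1j}|\le Cmz/N$.

\emph{Case (a).} Suppose $0\le\chi\le6^d$ and $\int\chi\,d\mu=\mu(A)$. By H\"older's inequality and \eqref{EQ:Pair},
\begin{equation}\label{EQ:Holder}
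E\big[\chi(X_j)\ind_{\|X_l-X_j\|\le2r}\big]\le Cz\qquad(l\ne j).
\end{equation}
Replace $W$ by $W_{i,m}$ in both terms of $D$. This changes each by at most $Cmz$, by \eqref{EQ:Holder} with $\chi=\ind_A$ and by \eqref{EQ:Mass}. The new terms differ by at most $b(m)$. Thus $|D|\le Cmz+b(m)$.

Now take $\chi(y)=\int_{A\cap B(y,r)}\mu(dx)/\mu_r(x)$. It is admissible in \eqref{EQ:Holder}, by \eqref{EQ:Cover} and Fubini's theorem. The random variable in $T_{2j}$ vanishes unless $B(x,r)$ contains both $X_j$ and some $X_l$ with $0<|l-j|<m$. Therefore
\[
|T_{2j}|\le\frac CN\sum_{0<|l-j|<m}E\big[\chi(X_j)\ind_{\|X_l-X_j\|\le2r}\big]\le\frac{Cmz}N .
\]
Finally, $T_{3j}=E\Phi(X')-E\Phi(X_j)$, where
\[
\Phi(y)=\int_{A\cap B(y,r)}g_x(W_{j,m}(x)+1)\,\mu(dx).
\]
This random function is determined by $(X_l)_{|l-j|\ge m}$, and $0\le\Phi\le C/N$ by \eqref{EQ:Cover}. Hence $|T_{3j}|\le Cb(m)/N$.

The total error is at most $C(mz+m^{-a})$. For $z\le1$ choose $m=\lceil z^{-1/(a+1)}\rceil$. For $z>1$ the lemma is trivial.

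\emph{Case (b).} The inequality in (B3b) places the joint law of $X_0$ and $(X_l)_{|l|\ge m}$ between $1-\psi(m)$ and $1+\psi(m)$ times the product law on rectangles. By the monotone class theorem the same holds on all measurable sets. So, for a bounded random function $\Phi$ determined by $(X_l)_{|l-j|\ge m}$,
\begin{equation}\label{EQ:Psi}
|E\Phi(X_j)-E\Phi(X')|\le\psi(m)E|\Phi(X')| .
\end{equation}
Use the decomposition with $m=1$. Then $T_{2j}=0$ and $W=W_{i,1}$. For a bounded function $h_x\ge0$, write
\[
h_x(W_{j,1}(x))=h_x(0)+\sum_{m=1}^N\Delta_m(x),\qquad\Delta_m(x)=h_x(W_{j,m}(x))-h_x(W_{j,m+1}(x)).
\]
The two counts in $\Delta_m$ differ by at most two indicators, so $E|\Delta_m(x)|\le2\mu_r(x)\sup h_x$. The deterministic term $h_x(0)$ contributes nothing to $D$ or $T_{3j}$.

For $D$, take $j=i$ and $h_x(w)=\ind_{w<k}$, and apply \eqref{EQ:Psi} to $\Phi=\ind_A\Delta_m$. Here $E|\Phi(X')|\le Cz$. For $T_{3j}$, take $h_x(w)=g_x(w+1)$ and $\Phi(y)=\int_{A\cap B(y,r)}\Delta_m\,d\mu$. Here $E|\Phi(X')|\le\int_A\mu_rE|\Delta_m|\,d\mu\le Cz/N$. Summing over $m$ gives $|D|\le Cz$ and $|T_{3j}|\le Cz/N$. The total error is at most $Cz$.
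\end{proof}

\begin{proof}[Proof of Lemma \ref{LEM:Dep}]
Put $\delta=N^{-\theta_*}=u_*^{-\tau}$. Since $1/\theta_*=1/\tau+1/a+1/q$, we have $u_*/N=\delta^{1/a+1/q}\le1$. Choose $\eta>0$ with $\tau'=(1+\eta)\tau<1$. For $0<v\le1$, let $r(v)$ be the radius corresponding to $u=vu_*$, and let
\[
S(v)=\{x:N\mu_{r(v)}(x)\le v^{-\eta}\}.
\]
By \eqref{EQ:Low}, $\mu(S(v))\le C\delta v^{-\tau'}$. Thus every Borel set $A\subset S(v)\cup S(v/2)$ satisfies
\[
r(v)^d\mu(A)^{1-1/q}\le Cv\,\delta^{1/a+1/q}\,\delta^{1-1/q}v^{-\tau'}=C\delta^{1+1/a}v^{1-\tau'} .
\]
For such a set, Lemma \ref{LEM:Poisson} gives
\begin{equation}\label{EQ:Level}
\Big|P(X_i\in A,\ \rho_i>r(v))-\int_AQ(N\mu_{r(v)})\,d\mu\Big|\le C\delta v^\gamma,\qquad\gamma=\frac{1-\tau'}{1+1/a}>0 .
\end{equation}

Fix $v$. Centers in $S(v)$ are handled by \eqref{EQ:Level}. For the others, put $v_l=2^{-l}v$ and $A_l=S(v_{l+1})\setminus S(v_l)$ for $l\ge0$. Since $S(v_l)=\mathbb R^d$ for large $l$, the sets $A_l$ cover the complement of $S(v)$. On $A_l$ we have $N\mu_{r(v)}\ge N\mu_{r(v_l)}>v_l^{-\eta}$. As $Q$ is decreasing and decays exponentially,
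\[
\int_{A_l}Q(N\mu_{r(v)})\,d\mu\le\int_{A_l}Q(N\mu_{r(v_l)})\,d\mu\le C\delta v_l^{-\tau'}Q(v_l^{-\eta})\le C\delta v_l^\gamma .
\]
Applying \eqref{EQ:Level} with $v_l$ in place of $v$, we also get
\[
P(X_i\in A_l,\ \rho_i>r(v))\le P(X_i\in A_l,\ \rho_i>r(v_l))\le C\delta v_l^\gamma .
\]
Sum over $l$ and average over $i$ to obtain $|F(vu_*)-G(vu_*)|\le C\delta v^\gamma$. Integration against $dv/v$ over $(0,1]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEM:Curv}]
Write $f''=\partial_e^2f$. For every $h>0$,
\[
0\le f(x+he)+f(x-he)\le2f(x)+h^2f''(x)+Ch^s .
\]
Taking $h=f(x)^{1/s}$, or letting $h\to0$ if $f(x)=0$, proves the first claim.

Choose a constant $L_1>0$ with $|f''(x+ye)-f''(x)|\le L_1|y|^{s-2}$ for all $x$ and $y$. For $\kappa>0$ let
\[
h=(\kappa/(2L_1))^{1/(s-2)},\qquad T=\kappa h^2,\qquad A=\{f\le t,\ \kappa<f''\le2\kappa\}.
\]
Note that $\kappa$ is a constant multiple of $T^{1-2/s}$. We claim that
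\begin{equation}\label{EQ:Segment}
\mu(A)\le C(t/T)^{3/2}\mu(f\le5T)\qquad\text{if }T\ge t .
\end{equation}

Cut each line parallel to $e$ into intervals of length $h$, and let $J$ be an interval containing a point $x\in A$. For $|y|\le h$ we have $\kappa/2\le f''(x+ye)\le3\kappa$. The upper bound gives $f(x+ye)+f(x-ye)\le2t+3\kappa h^2\le5T$, so $f\le5T$ on $J$. The lower bound, together with $f\ge0$ at the midpoint, gives
\[
f(x_1)+f(x_2)\ge\kappa|x_1-x_2|^2/8\qquad(x_1,x_2\in J).
\]
Thus $A\cap J$ has diameter at most $4\sqrt{t/\kappa}$. Averaging the same inequality over $J\times J$ shows that $\int_Jf\ge\kappa h^3/96$. Consequently
\[
\int_{A\cap J}f\le4t^{3/2}\kappa^{-1/2}=4(t/T)^{3/2}\kappa h^3\le384\,(t/T)^{3/2}\int_Jf\,\ind_{f\le5T}.
\]
Summing over intervals and integrating over lines proves \eqref{EQ:Segment}.

By \eqref{EQ:Segment} and \eqref{EQ:Low},
\[
\int_Af''\,d\mu\le Ct^{\tau+1-2/s}(T/t)^{\tau-1/2-2/s}.
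\]
The last exponent is negative because $\tau<1$ and $s\le3$. Let $\kappa_0=Ct^{1-2/s}$ be the value of $\kappa$ at which $T=t$. Summing over $\kappa=2^j\kappa_0$, $j\ge0$, gives the required bound on $\{f\le t,\ f''>\kappa_0\}$. On the rest of $\{f\le t\}$, the first claim gives $|f''|\le Ct^{1-2/s}$, and \eqref{EQ:Low} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEM:Smooth}]
Let $\sigma=\min\{s,2\}$. Taylor's formula and the symmetry of the ball give
\[
|f_r-f|\le Cr^s\quad(s\le2),\qquad|f_r-f-r^2\mc Df|\le Cr^s\quad(s>2),
\]
with $\mc D$ as in Section \ref{SEC:Example}. Diagonalizing $V$ shows that $\mc Df$ is a positive combination of $d$ derivatives $\partial_e^2f$. In both cases $f_r\ge f/2-Cr^s$; for $s>2$ this follows from the first part of Lemma \ref{LEM:Curv} and Young's inequality. For $u\le u_0$ we have $ur^s\le C$, so the mean value theorem yields
\[
|G(u)-G_0(u)|\le Cu\int|f_r-f|\,e^{-uf/4}\,d\mu .
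\]
For $u\le1$ this is at most $Cur^\sigma\le CuN^{-\sigma/d}$.

For $u\ge1$, write $e^{-uf/4}=\int_0^\infty\ind_{f\le t}\,\frac u4e^{-ut/4}\,dt$. Then \eqref{EQ:Low} and Lemma \ref{LEM:Curv} give
\begin{equation}\label{EQ:Laplace}
\int e^{-uf/4}\,d\mu\le Cu^{-\tau},\qquad\int|\mc Df|\,e^{-uf/4}\,d\mu\le Cu^{-\tau-1+2/s},
\end{equation}
the second for $s>2$. Using $ur^s\le C$ again, we find $|G(u)-G_0(u)|\le Cu^{-\tau}(ur^s)^{\sigma/s}$ in both cases. Hence
\[
\int_0^{u_0}|G-G_0|\frac{du}u\le CN^{-\sigma/d}\Big(1+\int_1^{u_0}u^{\sigma/s+\sigma/d-\tau}\frac{du}u\Big).
\]
The exponent in the last integral has the sign of $\sigma/d-\theta_0$, and it is positive whenever $s\le2$. If it is positive, the bound is $Cu_0^{-\tau}=CN^{-\theta_0}$, since $u_0^{\sigma/s+\sigma/d}=N^{\sigma/d}$. If it is negative, the bound is $CN^{-2/d}$. If it is zero, the bound is $CN^{-2/d}\log N$.
\end{proof}

\subsection{Proof for Section \ref{SEC:Tail}}
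\begin{proof}[Proof of Lemma \ref{LEM:Tail}]
The bound on $G_0$ follows from the first inequality in \eqref{EQ:Laplace}, which uses only \eqref{EQ:Low} and holds for all $u>0$.

For $F$, put $R=u^{1/(p+d)}$, so that $P(\|X_i\|>R)\le Lu^{-\tau}$. Suppose first that $r\le2R$, and partition $B(0,R)$ into cells of diameter at most $r$. A cell containing an observation with $\rho_i>r$ contains at most $k$ observations. Thus
\[
F(u)\le Lu^{-\tau}+\frac{k(6R/r)^d}{N}\le Lu^{-\tau}+\frac{CR^d}u\le Cu^{-\tau}.
\]
Suppose next that $r>2R$. If $\|X_i\|\le R$ and $\rho_i>r$, then at least $N+1-k\ge(N+1)/2$ observations lie outside $B(0,R)$. By Markov's inequality this has probability at most $2Lu^{-\tau}$. Hence $F(u)\le3Lu^{-\tau}$.
\end{proof}

\subsection{Proofs for Section \ref{SEC:Lower}}
Fix a $C^\infty$ density $\varphi$ supported in $B(0,1)$.

\begin{proof}[Proof of Lemma \ref{LEM:Bumps}]
Let $h=(8N)^{-1/(s+d)}$ and $R=h^{-s/(p+d)}$. Let $\mc Z$ be a maximal $8h$-separated subset of $\{5\le\|z\|\le R\}$. For large $N$ its cardinality is of order $(R/h)^d$. Hence $\delta=|\mc Z|h^{s+d}$ is of order $h^{s\tau}$, that is, of order $N^{-\theta_0}$, and $\delta R^p\le C$. Define
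\[
f(x)=(1-\delta)\varphi(x)+\sum_{z\in\mc Z}h^s\varphi\Big(\frac{x-z}h\Big).
\]
Each bump in the sum has mass $1/(8N)$.

Let the $X_i$ be \emph{iid} with density $f$. Put $\tilde X_i=(X_i+z)/2$ if $X_i$ lies in the bump centered at $z$, and $\tilde X_i=X_i$ otherwise. Let $\tilde f$ be the density of $\tilde X_i$. The bumps have disjoint supports, so $f$ and $\tilde f$ satisfy (B1) and (B2) with a constant independent of $N$. Also
\[
H(f)-H(\tilde f)=d\,\delta\log2 .
\]

The map halves distances within a bump and preserves those within $B(0,1)$. Every other distance is at least $6h$ and changes by at most $h$. Therefore $|\log(\tilde\rho_i/\rho_i)|$ is always at most $\log2$. It is at most $\log(6/5)<1/5$ if $X_i$ is alone in its bump. It vanishes if $X_i$ and at least $k$ other observations lie in $B(0,1)$.

The probability that $X_i$ shares a bump with another observation is at most $\delta/8$. The probability that fewer than $k$ other observations lie in $B(0,1)$ is at most $2^N\delta^{N-k}=o(\delta)$. Hence, for large $N$,
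\[
E|\log(\tilde\rho_i/\rho_i)|\le\delta\Big(\frac15+\frac{\log2}8+o(1)\Big)\le\frac\delta3 .
\]
The biases under $f$ and $\tilde f$ therefore differ by at least $d\,\delta(\log2-1/3)\ge\delta/3$. One of them is at least $\delta/6$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEM:Clusters}]
\emph{Construction.} Let $\epsilon\in(0,1)$ be a constant chosen at the end. The constants $C$ below do not depend on $\epsilon$, and $N$ is large in terms of $\epsilon$. Put
\[
\delta=(\epsilon/N)^{\theta_*},\qquad R=\delta^{-1/p},\qquad h^d=\delta^{1/a+1/q},\qquad m=\lceil\delta^{-1/a}\rceil,\qquad M=(k+1)m .
\]
The definition of $\theta_*$ gives $N\delta=\epsilon\,\delta^{-d/p-1/a-1/q}$, and so
\begin{equation}\label{EQ:Scales}
R^d/h^d=N\delta/\epsilon,\qquad M\le N\delta .
\end{equation}
Fix $z_0$ with $\|z_0\|=6R$. Let $\varphi_*$ be the density of $z_0+R\xi+h\xi'$, where $\xi$ and $\xi'$ are independent with density $\varphi$. It is supported in $\{4R\le\|x\|\le8R\}$, and it and its derivatives up to order three are bounded by $CR^{-d}$.

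We use two kinds of \emph{block} of length $M$. A block of type I is made of $m$ independent clusters. A cluster consists of $k+1$ points $z_0+R\xi+h\xi'_l$, $0\le l\le k$, with a common $\xi$ and independent $\xi'_l$. The $M$ points are then listed in uniformly random order. A block of type II consists of $M$ independent points with density $\varphi_*$.

For either type, concatenate independent pieces. A piece is a block with probability $w$, and otherwise it is a \emph{single} point with density $\varphi$. Choose $w$ so that $wM/(1-w+wM)=\delta$. Then $w\le\delta$ and $wM\le2\delta$. The current piece and the position within it form a Markov chain, which we run in its stationary law $\Pi$. Under $\Pi$ the piece is a block with probability $\delta$, and the position is uniform.

This defines processes I and II. Both have marginal density $f=(1-\delta)\varphi+\delta\varphi_*$, which satisfies (B1) and, since $\delta R^p=1$, also (B2). Let $\mc A$ denote the arrangement of blocks and singles in time.

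\emph{Mixing.} Let $\mathsf P$ be the transition kernel of the chain, and let $\Pi_0$ be the law of a single-point state. We have $\Pi\ge(1-\delta)\Pi_0$, and $\mathsf P(y,\cdot)\ge(1-\delta)\Pi_0$ whenever $y$ is a single. Thus $\int d_{TV}(\mathsf P(y,\cdot),\Pi)\,\Pi(dy)\le2\delta$. From any state a new piece starts within $M$ steps, so
\begin{equation}\label{EQ:Doeblin}
\mathsf P^M(y,\cdot)\ge(1-w)^M\Pi_0\ge\tfrac12\Pi_0 .
\end{equation}
Hence $\mathsf P^M$ contracts total variation by a factor $1/2$. By the Markov property,
\[
\beta(j)\le\int d_{TV}(\mathsf P^j(y,\cdot),\Pi)\,\Pi(dy)\le2\delta\,2^{-\lfloor(j-1)/M\rfloor}\le C\delta(M/j)^a\le Cj^{-a}.
\]
The bound on $b(j)$ follows from \eqref{EQ:bbeta}.

To check \eqref{EQ:Pair}, condition on $\mc A$ and on the orderings of the blocks. Unless $0$ and $j$ belong to the same cluster, $X_j$ is independent of $X_0$ and has density at most $C$. If they do, its conditional density given $X_0$ is at most $Ch^{-d}$. Time $0$ lies in a block exactly when $\|X_0\|>1$, and on this event the value of $X_0$ is independent of $\mc A$ and the orderings. The conditional probability that $j$ is in the same cluster is then at most $k/(M-1)\le1/m$. Consequently
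\[
P(\|X_j-X_0\|\le r\mid X_0)\le Cr^d\Big(1+\frac{\ind_{\|X_0\|>1}}{mh^d}\Big).
\]
Since $mh^d\ge\delta^{1/q}$, the right side has $L^q$ norm at most $Cr^d$.

\emph{Comparison of the means.} Couple the processes so that they share $\mc A$ and the single points. Let $\Delta_i=d\log(\rho_i^{\rm II}/\rho_i^{\rm I})$. The difference of the means of the estimator is the average of $E\Delta_i$ over $0\le i\le N$. We use the following fact: if $P(Y\le y)\le\lambda y$ for all $y>0$, then $Y$ dominates a uniform variable on $(0,1/\lambda)$, and so
\begin{equation}\label{EQ:Log}
E\log Y\ge-\log\lambda-1 .
\end{equation}
Given $\mc A$, the points of process II are independent with bounded densities. Thus \eqref{EQ:Log} applies to $(\rho_i^{\rm II})^d$ with $\lambda=CN$. Since $\rho_i^{\rm I}\le16R$, we always have
\begin{equation}\label{EQ:Crude}
E[\Delta_i\mid\mc A]\ge-C\log N .
\end{equation}

If $i$ is a single and the sample contains more than $k$ singles, then $\Delta_i=0$. By \eqref{EQ:Doeblin} and \eqref{EQ:Scales}, the number of singles dominates a binomial variable with $\lfloor1/\delta\rfloor$ trials and success probability $1/2$. It is therefore at most $k$ with probability $O(\delta^2)$. Also, the expected fraction of indices which lie in a block and outside $[M,N-M]$ is at most $2\delta M/N\le2\delta^2$. By \eqref{EQ:Crude}, all these cases together contribute at least $-C\delta^2\log N=-o(\delta)$.

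It remains to treat indices $i\in[M,N-M]$ which lie in a block. The whole cluster of $i$ is then observed, so $\rho_i^{\rm I}\le2h$. Let $n$ be the number of observations lying in blocks. Singles are at distance at least $3R$ from $X_i$, so a union bound gives
\[
P\big((\rho_i^{\rm II})^d\le y\mid\mc A\big)\le Cny/R^d
\]
for $y<R^d$. For larger $y$ this is trivial. By \eqref{EQ:Log}, \eqref{EQ:Scales} and $\log x\le x$,
\[
E[\Delta_i\mid\mc A]\ge\log\frac{R^d}{nh^d}-C\ge\log\frac1\epsilon-C-\frac n{N\delta}.
\]
Each time starts a new block with conditional probability at most $w$ given the past. So, given that an index lies in a block, the expected number of block observations from that index up to $N$ is at most $M+NwM\le3N\delta$. It follows that $E[n^2]\le6(N+1)N\delta^2$.

At least half of the indices lie in $[M,N-M]$. If $\log(1/\epsilon)>C$, we conclude that
\[
\frac1{N+1}\sum_{i=0}^NE\Delta_i\ge\frac\delta2\Big(\log\frac1\epsilon-C\Big)-\frac{E[n^2]}{(N+1)N\delta}-o(\delta)
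\ge\delta\Big(\frac12\log\frac1\epsilon-\frac C2-6-o(1)\Big).
\]
For a sufficiently small fixed $\epsilon$ and all large $N$, this is at least $\delta=\epsilon^{\theta_*}N^{-\theta_*}$.
\end{proof}

\end{document}
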